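# AN ELEMENTARY COVERAGE PROOF FOR COVARIANCE-ROBUST LONGITUDINAL CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simultaneous confidence band for a longitudinal treatment-effect surface can be built from spline least squares, a subject-level CR3 covariance, and Gaussian multipliers. Anonymous (2026) proves that its coverage tends to the nominal level, using matrix concentration, a central limit theorem for maxima, Gaussian comparison, and anti-concentration. We give a short proof that invokes none of these theorems. The statistic and the critical value are both passed through the distribution function of one Gaussian maximum. Translating finitely many cones shows that this function is Lipschitz, and one Taylor expansion shows that the transformed statistic is asymptotically uniform. Second moments control every estimation error. The argument gives the full original conclusion, on the continuous domain and for the true effect surface. It needs only four residual moments and allows spline dimension of order $n^\kappa$ for $\kappa<1/3$, in place of $\kappa<1/4$.

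## 1 INTRODUCTION

A longitudinal confidence band involves two random quantities. One is the largest studentized estimation error over the covariate domain. The other is a critical value, computed from subject-level multipliers on a finite grid. Coverage is the event that the first does not exceed the second. As the spline dimension grows, neither quantity need have a limit, so the fixed-dimensional argument by Slutsky's theorem does not apply directly. Section 2 defines the target and the band.

Our subject is Theorem 1 of Anonymous (2026), called the source paper below. It states that this coverage probability tends to $1-\alpha$. That paper's two conformal theorems concern a different target and follow from short rank arguments, which we do not revisit.

We restore the Slutsky argument by changing scale. Let $F$ be the distribution function of the Gaussian grid maximum with the true covariance. After $F$ is applied, the statistic converges in law to a uniform variable and the critical value converges in probability to $1-\alpha$. The device is the probability transform behind the prepivoting of Beran (1987), used here only inside the proof.

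Table 1: Inputs to the original proof and their replacements. Everything in the last column is proved in Appendix A.

| Step | Source paper | This paper |
|---|---|---|
| Gram matrix and CR3 covariance | Matrix Bernstein inequality and truncation | Second moments and a leave-one-out identity |
| Small perturbations of a maximum | Anti-concentration theorem | Translation of cones |
| Non-Gaussian scores | Central limit theorem for maxima | One convolution and one Taylor expansion |
| Estimated multiplier covariance | Gaussian comparison theorem | One Gaussian vector for both fields |

For Gaussian approximation, the source paper relies on Chernozhukov et al. (2013). Two other routes are available. The convex-set bound of Bentkus (2003) applies under the source's rates, but it is a substantial theorem that contains this whole step. The more elementary route is the coupling of Yurinskii (1978), applied to series regression by Belloni et al. (2015) and developed in maximum norms by Belloni et al. (2019) and Cattaneo et al. (2025, 2026). This is the closest earlier work. It smooths indicators of enlarged Borel sets, applies Lindeberg replacement, and then invokes Strassen's theorem; see also Pollard (2002, Chapter 10). We borrow the convolution and the replacement. On the $F$ scale the test functions are already Lipschitz, so the enlarged sets and Strassen's theorem drop out.

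For anti-concentration, the inequality we need is known. Chernozhukov et al. (2015) obtained it up to constants. Chernozhukov and Koike (2026) prove the sharp form using a smooth maximum, Gaussian integration by parts, and two limiting arguments. We obtain it from a change of variables, a finite-step version of the outward-normal construction of Nazarov (2003).

For estimation, we use the second-moment method of Newey (1997). The unit loading vectors and the grid bound follow the source paper, and our CR3 identity rearranges its score decomposition. Driving the estimated and true Gaussian fields by a common vector is standard in series inference (Belloni et al., 2015). Our contribution is the reduction of the entire theorem to four short lemmas with elementary proofs.

## 2 TARGET AND METHOD

### 2.1 Model and inferential target

Subject $i\le n$ has $T_i$ visits. Visit $t$ records an outcome $Y_{it}$, a treatment $A_{it}\in\{0,1\}$, and covariates $X_{it}\in\mathcal X=[0,1]^d$. The target is the difference $\tau=\mu_1-\mu_0$ of the two arm means. Dependence among one subject's visits is unrestricted.

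Let $b_{jK}(x_j)\in\mathbb R^K$ be a centered and whitened spline basis in coordinate $j$, and put

$$B(x)=\{1,b_{1K}(x_1)^\top,\dots,b_{dK}(x_d)^\top\}^\top,\qquad c_K(x)=\{B(x)^\top,-B(x)^\top\}^\top\in\mathbb R^p,$$

where $p=2(1+dK)$. The matrix $D_i$ has rows $\{A_{it}B(X_{it})^\top,(1-A_{it})B(X_{it})^\top\}$, and $Y_i$ stacks the subject's outcomes. The population quantities are

$$A=\mathbb E(D_i^\top D_i),\qquad \beta=A^{-1}\mathbb E(D_i^\top Y_i),\qquad u_i=Y_i-D_i\beta,\qquad g_i=D_i^\top u_i,$$

$$\Omega=\mathbb E(g_ig_i^\top),\qquad V=A^{-1}\Omega A^{-1},\qquad b_K=\sup_{x\in\mathcal X}|\tau(x)-c_K(x)^\top\beta|.$$

In particular, $\mathbb Eg_i=0$.

### 2.2 Population confidence band

With $G=\sum_iD_i^\top D_i$, define

$$\widehat A=G/n,\qquad \widehat\beta=G^{-1}\sum_iD_i^\top Y_i,\qquad \widehat\tau(x)=c_K(x)^\top\widehat\beta .$$

The CR3 scores and covariance are given by

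$$P_i=D_iG^{-1}D_i^\top,\qquad \widetilde g_i=D_i^\top(I-P_i)^{-1}(Y_i-D_i\widehat\beta),$$

$$\widehat\Omega=n^{-1}\sum_i\widetilde g_i\widetilde g_i^\top,\qquad \widehat V=\widehat A^{-1}\widehat\Omega\widehat A^{-1},\qquad \widehat\sigma^2(x)=c_K(x)^\top\widehat Vc_K(x).$$

Let $\mathcal X_n\subset\mathcal X$ be a deterministic grid with $M_n$ points and mesh $\Delta_n$, so that every point of $\mathcal X$ is within a fixed multiple of $\Delta_n$ of the grid. For standard normal multipliers $\xi_i$, independent of each other and of the data, let $c^*$ be the conditional $(1-\alpha)$-quantile of

$$\mathcal T^*=\max_{x\in\mathcal X_n}\frac{|n^{-1/2}\sum_i\xi_i\,c_K(x)^\top\widehat A^{-1}\widetilde g_i|}{\widehat\sigma(x)}.$$

The band of the source paper is

$$\mathcal C(x)=\big[\widehat\tau(x)\pm c^*\widehat\sigma(x)/\sqrt n\big].\tag{1}$$

## 3 COVERAGE GUARANTEE

Appendix A.1 states two assumptions. The first asks for i.i.d. subjects, boundedly many visits, well-conditioned $A$ and $V$, and bounded fourth residual moments. The second specifies fixed-degree splines with quasi-uniform knots.

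**Theorem 1 (Population simultaneous coverage).** *Let Assumptions 1 and 2 hold, put $\ell=\sqrt{2\log(2M_n)}$, and suppose that*

$$\frac{K^3\ell^{10}}{n}\to0,\qquad K^{3/2}\Delta_n\,\ell\to0,\qquad \sqrt{n/K}\;b_K\,\ell\to0.\tag{2}$$

*Then, for each fixed $\alpha\in(0,1)$,*

$$\mathbb P\{\tau(x)\in\mathcal C(x)\text{ for all }x\in\mathcal X\}\longrightarrow1-\alpha.$$

This contains Theorem 1 of the source paper. Its Assumptions 1 and 7 imply our two assumptions, as Appendix A.1 verifies. The first condition in its display (31) is $K^3\log^7(2M_nn)/n\le C_0n^{-c_0}$, which gives the first limit in (2). Its display (32), together with its bound $b_K\le CK^{-s}$, gives the other two. Its remaining conditions are not needed.

In the proof, Lemma 1 bounds the spline basis, and Lemma 2 shows that the linearization and covariance errors share the order $K^{3/2}/\sqrt n$. Lemma 3 shows that $F$ is $\ell$-Lipschitz, so errors of size $o_p(1/\ell)$ vanish on the $F$ scale. Lemma 4 gives the uniform limit for the linearized statistic. Appendix A.4 combines them.

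## 4 DISCUSSION

The proof uses two ways of measuring error. Euclidean and operator norms suffice for estimation. The smoothing error in Lemma 4 is instead measured by the grid maximum, in which a standard Gaussian vector has mean size at most $\ell$. Its Euclidean size is of order $\sqrt K$, and using that bound would require $K^5/n\to0$, which misses part of the source's range.

The result keeps the scope of the original. It is asymptotic, it uses the exact conditional quantile, and it assumes that the projection bias is small. We do not claim that the growth condition on $K$ is optimal.

## A POPULATION-BAND DETAILS

### A.1 Conditions and standardized coordinates

Distributions, bases, and grids may change with $n$. Constants $C$ do not, although their values may change between lines. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

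**Assumption 1 (Subjects).** *For each $n$, the pairs $(Y_i,D_i)$ are i.i.d., with $T_i\le C$ and $\mathbb E\|u_i\|^4\le C$. For a constant $c_A>0$, we have $c_AI\preceq A\preceq CI$ and $C^{-1}I\preceq V\preceq CI$.*

**Assumption 2 (Splines).** *The dimension $d$ and degree $q\ge1$ are fixed. In coordinate $j$, the spline space has dimension $K+1$, simple interior knots, and knot intervals with lengths in $[(CK)^{-1},C/K]$. The entries of $(1,b_{jK}^\top)$ form an orthonormal basis of this space in $L^2(\nu_j)$, where $\nu_j$ is a probability measure on $[0,1]$ with density in $[C^{-1},C]$.*

The source paper takes $d=2$ and $q\ge3$ and imposes the same sampling, eigenvalue, and knot conditions. Its sub-Gaussian tail bound gives the fourth moment. Its centering and whitening produce $K$ orthonormal splines of mean zero, which together with the constant form the basis in Assumption 2.

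As in the source, the procedure may be defined in any measurable way outside

$$E_n=\Big\{\lambda_{\min}(\widehat A)>c_A/2,\ \max_i\|P_i\|<1/2\Big\}.$$

Put $\rho=K^{3/2}/\sqrt n$. Then $\ell>1$, and the first limit in (2) says that $\rho\ell^5\to0$. Define

$$\sigma(x)=\|V^{1/2}c_K(x)\|,\qquad \theta(x)=V^{1/2}c_K(x)/\sigma(x),\qquad W_i=V^{-1/2}A^{-1}g_i,$$

$$S=n^{-1/2}\sum_iW_i,\qquad U=\sqrt n\,V^{-1/2}(\widehat\beta-\beta),\qquad R=(V^{-1/2}\widehat VV^{-1/2})^{1/2}.$$

Each $\theta(x)$ is a unit vector, and the $W_i$ are i.i.d. with mean zero and covariance $I_p$. Let $Z\sim N(0,I_p)$ be independent of the data, and set

$$m(z)=\max_{x\in\mathcal X_n}|\theta(x)^\top z|,\qquad F(t)=\mathbb P\{m(Z)\le t\}.$$

The function $m$ is a seminorm with $m(z)\le\|z\|$.

Two elementary inequalities will be used. For nonzero vectors $a,b$, inserting $a/\|b\|$ gives

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|}.\tag{3}$$

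For deterministic vectors $a_x$,

$$\mathbb E\max_{x\in\mathcal X_n}|a_x^\top Z|\le\ell\max_{x\in\mathcal X_n}\|a_x\|.\tag{4}$$

To see this, scale so that $\max_x\|a_x\|=1$. Jensen's inequality then gives $\exp(\ell\,\mathbb E\max_x|a_x^\top Z|)\le2M_ne^{\ell^2/2}=e^{\ell^2}$. In particular, $\mathbb E\,m(Z)\le\ell$.

### A.2 Spline bounds and covariance estimation

**Lemma 1 (Spline bounds).** *Under Assumptions 1 and 2, uniformly over $x,y\in\mathcal X$,*

$$\|B(x)\|\asymp\sigma(x)\asymp\sqrt K,\qquad \|\theta(x)-\theta(y)\|\le CK\|x-y\|.$$

*Proof.* Fix $j$ and write $e=(1,b_{jK}^\top)^\top$. For a unit vector $v$, the spline $f=v^\top e$ has norm one in $L^2(\nu_j)$. All norms on polynomials of degree at most $q$ on $[0,1]$ are equivalent. Rescaling to a knot interval $J$ gives

$$\sup_J|f|+|J|\sup_J|f'|\le C|J|^{-1/2}\|f\|_{L^2(J)}\le C\sqrt K.$$

Since $f$ is continuous, taking the supremum over $v$ yields $\|e(t)\|\le C\sqrt K$ and $\|e(t)-e(t')\|\le CK^{3/2}|t-t'|$.

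The B-splines are nonnegative and sum to one. Each is supported on at most $q+1$ knot intervals, and at most $q+1$ of them are nonzero at any point (de Boor, 2001). Given $t$, one of them, say $f$, therefore satisfies

$$(q+1)^{-1}\le f(t)\le\|f\|_{L^2(\nu_j)}\|e(t)\|\le CK^{-1/2}\|e(t)\|.$$

Thus $\|B(x)\|\asymp\sqrt K$, and $B$ is $CK^{3/2}$-Lipschitz. The eigenvalue bounds on $V$ and (3) give the claims for $\sigma$ and $\theta$. □

**Lemma 2 (Linearization and CR3 covariance).** *Under the conditions of Theorem 1, $\mathbb P(E_n)\to1$ and*

$$\|U-S\|=O_p(\rho),\qquad \|R-I\|=O_p(\rho).$$

*Proof.* Lemma 1 gives $\|D_i\|_{\mathrm F}^2\le CK$, and hence $\mathbb E\|g_i\|^4\le CK^2$. Let $\overline\Omega=n^{-1}\sum_ig_ig_i^\top$. Variances of independent summands add, so for every fixed $J\subseteq\{1,\dots,n\}$,

$$\mathbb E\|\widehat A-A\|_{\mathrm F}^2+\mathbb E\|\overline\Omega-\Omega\|_{\mathrm F}^2\le\frac{CK^2}n,\qquad \mathbb E\Big\|\sum_{k\in J}g_k\Big\|^2\le CnK.\tag{5}$$

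Since $K^2/n\to0$, we have $\lambda_{\min}(\widehat A)>c_A/2$ with probability tending to one. On that event $\|G^{-1}\|\le C/n$ and $\max_i\|P_i\|\le CK/n$, so $\mathbb P(E_n)\to1$. The matrix $\widehat A^{-1}-A^{-1}=\widehat A^{-1}(A-\widehat A)A^{-1}$ has norm $O_p(K/\sqrt n)$. The first rate now follows from (5) and

$$U-S=V^{-1/2}(\widehat A^{-1}-A^{-1})\,n^{-1/2}\sum_ig_i.$$

For the covariance, note that $Y_i-D_i\widehat\beta=(I-P_i)u_i-D_iG^{-1}\sum_{k\ne i}g_k$. Hence

$$\widetilde g_i-g_i=-D_i^\top(I-P_i)^{-1}D_iG^{-1}\sum_{k\ne i}g_k.$$

On $E_n$ the matrix in front of the sum has norm at most $CK/n$. By (5), the average $w^2=n^{-1}\sum_i\|\widetilde g_i-g_i\|^2$ satisfies $\mathbb E(w^2\mathbf 1_{E_n})\le C\rho^2$. For every unit vector $v$, Cauchy–Schwarz gives

$$|v^\top(\widehat\Omega-\overline\Omega)v|\le2\|\overline\Omega\|^{1/2}w+w^2.$$

As $\|\Omega\|=\|AVA\|\le C$, it follows that $\|\widehat\Omega-\Omega\|=O_p(\rho)$, and then $\|\widehat V-V\|=O_p(\rho)$. Finally, $|\lambda-1|\le|\lambda^2-1|$ for $\lambda\ge0$, so $\|R-I\|\le\|R^2-I\|\le C\|\widehat V-V\|$. □

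### A.3 The probability scale

**Lemma 3 (Cone translation).** *The function $F$ is $\ell$-Lipschitz. In particular, $F\{m(Z)\}$ is uniform on $(0,1)$.*

*Proof.* List the distinct vectors among $\pm\theta(x)$, $x\in\mathcal X_n$, as $a_1,a_2,\dots$. The cones

$$Q_j=\{z:a_j^\top z>a_k^\top z\text{ for all }k\ne j\}$$

partition $\mathbb R^p$ up to finitely many hyperplanes, and $m(z)=a_j^\top z$ on $Q_j$. Let $\epsilon>0$. Because $a_k^\top a_j\le1=a_j^\top a_j$, translation by $\epsilon a_j$ maps $Q_j$ into itself and increases $m$ by exactly $\epsilon$. With $\varphi$ the density of $Z$,

$$
\begin{aligned}
1-F(t+\epsilon)&\ge\sum_j\int_{Q_j\cap\{m>t\}}\varphi(z+\epsilon a_j)\,dz\\
&=\mathbb E\big[\mathbf 1\{m(Z)>t\}\,e^{-\epsilon m(Z)-\epsilon^2/2}\big]\ \ge\ 1-F(t)-\epsilon\ell-\epsilon^2/2.
\end{aligned}
$$

The last step uses $e^{-s}\ge1-s$, $m\ge0$, and (4). Applying this bound to $k$ equal pieces of $[t,t+\epsilon]$ gives $F(t+\epsilon)-F(t)\le\epsilon\ell+\epsilon^2/(2k)$. Let $k\to\infty$. □

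**Lemma 4 (Uniform limit).** *Under the conditions of Theorem 1, $F\{m(S)\}$ converges in law to the uniform distribution on $(0,1)$, and $m(S)=O_p(\ell)$.*

*Proof.* Fix a 1-Lipschitz function $\psi$ on $[0,1]$ and put $h=\psi\circ F\circ m$. Since $F\{m(Z)\}$ is uniform, the first claim follows if $\mathbb Eh(S)-\mathbb Eh(Z)\to0$. The function $h$ is bounded, and Lemma 3 gives

$$|h(z)-h(z')|\le\ell\,m(z-z')\le\ell\|z-z'\|.\tag{6}$$

For $\eta>0$, let $f(z)=\mathbb Eh(z+\eta Z)$. The first inequality in (6) and (4) give $|f-h|\le\eta\ell^2$ everywhere. Differentiating the Gaussian density twice in a direction $v$ gives

$$\partial_v^2f(z)=\eta^{-2}\,\mathbb E\big[h(z+\eta Z)\{(v^\top Z)^2-\|v\|^2\}\big].$$

By the second inequality in (6), this is Lipschitz in $z$ with constant $2\ell\|v\|^2/\eta^2$. Taylor's formula therefore yields

$$\big|f(z+v)-f(z)-\partial_vf(z)-\tfrac12\partial_v^2f(z)\big|\le\ell\|v\|^3/\eta^2.\tag{7}$$

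Replace the vectors $W_i$ in $S$, one at a time, by independent copies $Z_i$ of $Z$. The final sum has the law of $Z$. At step $i$, apply (7) with $z$ equal to the sum of the other $n-1$ terms, and with $v=W_i/\sqrt n$ or $v=Z_i/\sqrt n$. Both choices of $v$ are independent of $z$ and have the same mean and covariance, so the two Taylor polynomials have equal expectations. Since $\mathbb E\|W_i\|^4+\mathbb E\|Z\|^4\le CK^2$, summing the remainders gives

$$|\mathbb Ef(S)-\mathbb Ef(Z)|\le\frac{\ell\,(\mathbb E\|W_1\|^3+\mathbb E\|Z\|^3)}{\eta^2\sqrt n}\le\frac{C\ell\rho}{\eta^2}.$$

With $\eta=(\rho/\ell)^{1/3}$,

$$|\mathbb Eh(S)-\mathbb Eh(Z)|\le2\eta\ell^2+C\ell\rho/\eta^2\le C(\rho\ell^5)^{1/3}\to0.$$

For the second claim, fix $a>1$. Markov's inequality gives $F(a\ell)\ge1-1/a$. Hence $\mathbb P\{m(S)>a\ell\}\le\mathbb P[F\{m(S)\}\ge1-1/a]\to1/a$. □

### A.4 Multiplier validity

*Proof of Theorem 1.* Put $r=\|R-I\|$. By Lemma 2 we may work on $E_n\cap\{r\le1/2\}$, whose probability tends to one. There,

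$$\widehat\sigma(x)=\sigma(x)\|R\theta(x)\|,\qquad \big|\|R\theta(x)\|-1\big|\le r.$$

*The statistic.* The band covers $\tau$ exactly when $\mathcal T\le c^*$, where

$$\mathcal T=\sup_{x\in\mathcal X}\frac{\sqrt n\,|\widehat\tau(x)-\tau(x)|}{\widehat\sigma(x)}=\sup_{x\in\mathcal X}\frac{|\theta(x)^\top U+\delta(x)|}{\|R\theta(x)\|},\qquad \delta(x)=\frac{\sqrt n\{c_K(x)^\top\beta-\tau(x)\}}{\sigma(x)}.$$

In the last supremum's numerator, replace $U$ by $S$, drop $\delta$, and move $x$ to a nearest grid point. By Lemma 1, the supremum of that numerator differs from $m(S)$ by at most

$$e_n=\|U-S\|+C\sqrt{n/K}\,b_K+CK\Delta_n\|S\|.$$

Lemma 2, the identity $\mathbb E\|S\|^2=p$, and (2) give $\ell e_n=o_p(1)$. The reciprocal of the denominator is within $2r\le1$ of one, so $|\mathcal T-m(S)|\le2e_n+2r\,m(S)$. Lemmas 2–4 now give

$$|F(\mathcal T)-F\{m(S)\}|\le2\ell e_n+O_p(\rho\ell^2)=o_p(1).$$

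Thus $F(\mathcal T)$ converges in law to the uniform distribution.

*The critical value.* Write $\mathbb P^*$ and $\mathbb E^*$ for conditioning on the data. Under $\mathbb P^*$, both $n^{-1/2}\sum_i\xi_i\widehat A^{-1}\widetilde g_i$ and $V^{1/2}RZ$ have law $N(0,\widehat V)$. Since $c^*$ depends only on the conditional law of $\mathcal T^*$, we may take

$$\mathcal T^*=\max_{x\in\mathcal X_n}|\widehat\theta(x)^\top Z|,\qquad \widehat\theta(x)=\frac{R\theta(x)}{\|R\theta(x)\|}.$$

By (3), $\|\widehat\theta(x)-\theta(x)\|\le2r$. Lemma 3 and (4) then give

$$\mathbb E^*|F(\mathcal T^*)-F\{m(Z)\}|\le2r\ell^2.$$

The variable $F\{m(Z)\}$ is uniform under $\mathbb P^*$. By monotonicity of $F$ and Markov's inequality, for every $t$ and every $\epsilon>0$,

$$\mathbb P^*(\mathcal T^*\le t)\le F(t)+\epsilon+\frac{2r\ell^2}\epsilon,\qquad \mathbb P^*(\mathcal T^*\ge t)\le1-F(t)+\epsilon+\frac{2r\ell^2}\epsilon.\tag{8}$$

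At $t=c^*$ the two left sides are at least $1-\alpha$ and $\alpha$, respectively. Since $r\ell^2=o_p(1)$ and $\epsilon$ is arbitrary, $F(c^*)\to1-\alpha$ in probability.

*Coverage.* By Slutsky's theorem, $F(\mathcal T)-F(c^*)$ converges in law to the uniform distribution on $(\alpha-1,\alpha)$. Monotonicity of $F$ gives

$$\{F(\mathcal T)<F(c^*)\}\subseteq\{\mathcal T\le c^*\}\subseteq\{F(\mathcal T)\le F(c^*)\}.$$

The probabilities of both outer events tend to $1-\alpha$. □

**Polynomial rate regimes.** Suppose $b_K\le CK^{-s}$, $K\asymp n^\kappa$, $\Delta_n\asymp n^{-a}$, and $M_n\asymp\Delta_n^{-d}$. Then (2) holds whenever

$$\frac1{2s+1}<\kappa<\frac13,\qquad a>\frac{3\kappa}2.$$

This range is nonempty for every $s>1$. The corresponding regime in the source paper requires $\kappa<1/4$ and $s>3/2$.
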